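# More Factors than Responses: A Sharp Threshold for Rotations to Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spike-and-slab LASSO factor model places no ceiling on the number of factors and lets a sparsity prior choose among orientations that fit equally well. We ask how many factors it can recover when they outnumber the $G$ responses. Suppose that the penalties are fixed and that the true loadings are independent spike-and-slab draws, with on average $s\ge G^{1/4}$ nonzero loadings per factor. We show that, up to logarithmic factors, the answer is $G\min\{s,\sqrt{G/s}\}$. Below this threshold every global posterior mode recovers the loading matrix with vanishing relative error, without knowing the zero pattern, the residual variances or the factor dimension. Above it the mode is no better than the zero matrix, however large the sample. Over all sparsity levels, the capacity is $G^{4/3+o(1)}$ factors. For $s$ polynomially larger than $G^{1/3}$, recovery extends to dense covariance matrices, beyond the range of the closest earlier guarantee.

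Keywords: Factor Rotation; Identifiability; Overcomplete Factor Analysis; Phase Transition; Spike-and-slab LASSO.

## 1 The Infinite Factor Model Revisited

A Gaussian factor model describes $n$ independent centered observations by

$$y_i\sim\mathcal N_G(0,\Lambda),\qquad \Lambda=BB'+\Sigma_0,\tag{1.1}$$

where $B$ is a $G\times K$ loading matrix and $\Sigma_0$ is diagonal. The likelihood does not change when we append zero columns to $B$ and rotate the result. Ročková and George (2016) resolve this ambiguity with a spike-and-slab LASSO (SSL) prior on a loading matrix with arbitrarily many columns. They impose no identifiability constraints, and they read the number of factors off the posterior mode.

Nothing in this construction stops at $K=G$. Past that point the rank of $BB'$ says nothing about $K$, and a model with $G$ factors fits the data perfectly. Yet a wider matrix can be sparser. Can rotation to sparsity recover more factors than there are responses, and if so, how many?

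Most of the available theory concerns $K<G$. This includes the classical identification conditions (Anderson and Rubin, 1956; Bekker and ten Berge, 1997), their sparse counterparts (Frühwirth-Schnatter et al., 2025) and results on posterior contraction (Pati et al., 2014; Ohn and Kim, 2022). Guarantees for rotation criteria assume full column rank (Jennrich, 2004; Rohe and Zeng, 2023; Cui et al., 2026). The graphical criteria of Sturma et al. (2025) take the zero pattern as given.

The closest work is that of Abrahamsen and Rigollet (2018), who allow $K>G$. For Bernoulli–Gaussian loadings with inclusion probability $p$, they recover $B$ from $\Lambda$ in polynomial time when $c_1(\log G)/G\le p\le c_2/\sqrt K$. The upper bound means that most pairs of responses share no factor, so that $\Lambda$ is itself sparse. With $s=Gp$, it reads $K=O(G^2/s^2)$. The condition $Kp^2=O(1)$ also underlies the recovery of overlapping cliques by Göbel et al. (2026).

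We show that the SSL posterior mode has a different threshold,

$$K_c=G\min\big\{s,\sqrt{G/s}\big\}.\tag{1.2}$$

It exceeds $G^2/s^2$ by the factor $\sqrt{s^3/G}$ when $s\ge G^{1/3}$. For example, at $s=\sqrt G$ the earlier guarantee covers $O(G)$ factors, whereas the mode recovers $G^{5/4-o(1)}$.

The threshold is set by a single rival, the symmetric root $(BB')^{1/2}$, which is nearly diagonal. For $K$ above $K_c$, this root has a smaller $\ell_1$ norm than $B$. The main work is to show that below $K_c$ no orientation far from $B$, with any number of columns, can compete.

Section 2 states the main theorem. Section 3 establishes the rigidity of sparse orientations, and Section 4 transfers it to the posterior mode. Section 5 discusses what remains open. The longer proofs are in the Appendix.

## 2 The Posterior Mode with More Factors than Responses

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm.

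The true loadings are $\beta_{jk}=\gamma_{jk}\xi_{jk}$, with all variables independent and $\gamma_{jk}\sim\text{Bernoulli}(p)$. The $\xi_{jk}$ are copies of a fixed symmetric variable $\xi$ with unit variance and subexponential tails. Laplace, Gaussian and $\pm1$ slabs all qualify. The diagonal entries of $\Sigma_0$ lie in a fixed compact subset of $(0,\infty)$. Put

$$s=Gp,\qquad r=Kp,\qquad d=K/G,\qquad L=\log G .$$

Thus $s$ and $r$ are the expected numbers of nonzero loadings in a column and in a row. Note that $r=ds$ and $Gr=Ks$.

The fitted loading matrix $C$ has $K^\star$ columns, where $K\le K^\star<\infty$ is otherwise arbitrary. Fix penalties $\lambda_0\ge\lambda_1>0$. After the indicators are summed out, the SSL prior with inclusion probabilities $\theta_l$ contributes

$$\mathrm{pen}_\theta(C)=-\sum_{j,l}\log\Big\{(1-\theta_l)e^{-\lambda_0|c_{jl}|}+\theta_l\frac{\lambda_1}{\lambda_0}e^{-\lambda_1|c_{jl}|}\Big\}.$$

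Let $S=n^{-1}\sum_iy_iy_i'$. With the inverse gamma prior of Ročková and George (2016), a posterior mode $(\widehat B,\widehat\Sigma,\widehat\theta)$ is a global minimizer of

$$\frac n2\Big[\log\det(CC'+\Sigma)+\mathrm{tr}\{(CC'+\Sigma)^{-1}S\}\Big]+\mathrm{pen}_\theta(C)+\sum_j\Big(\frac32\log\sigma_j^2+\frac1{2\sigma_j^2}\Big).\tag{2.1}$$

Here $\theta$ ranges over any closed subset of $[0,1]^{K^\star}$ containing $0$. A minimizer exists by continuity and coercivity whenever $S$ is positive definite.

**Remark 2.1.** Decreasing sequences $\theta$ give the Indian Buffet Process objective of Ročková and George with intensity $\alpha=1$. For $\alpha<1$ their log posterior has the additional term $(\alpha-1)\log\theta_{K^\star}$, which is unbounded above. Setting $\theta_{K^\star}=0$ and dropping this term again gives (2.1). The choice $\lambda_0=\lambda_1$ is the one-component Laplace prior.

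We measure recovery by

$$\mathrm{err}(C)=\min_\Pi\frac{\|C-B\Pi\|_F^2}{\|B\|_F^2},$$

where $\Pi$ has entries in $\{0,\pm1\}$ and satisfies $\Pi\Pi'=I_K$. Such a matrix only reorders columns, changes their signs and inserts zero columns. The zero matrix has error one.

**Theorem 2.1.** *There is an absolute constant $q$ with the following property. Let $G\to\infty$ with*

$$L^q\le s\le G,\qquad GL^q\le K\le G^2,\qquad n\ge G^2.\tag{2.2}$$

*With probability tending to one, every posterior mode satisfies:*

*(a) If $K\le K_cL^{-q}$, then $\mathrm{err}(\widehat B)=o(1)$. In particular, $(1+o(1))K$ columns of $\widehat B$ have squared norm at least $s/4$.*

*(b) If $s\ge G^{1/4}$ and $K\ge K_cL^q$, then $\mathrm{err}(\widehat B)\ge1-o(1)$. The same holds for every $s$ in (2.2) if $K\ge G^{4/3}L^q$.*

Proof. Section 4.

**Remark 2.2.** The threshold (1.2) peaks at $s=G^{1/3}$, where $K_c=G^{4/3}$. The two parts therefore identify $4/3$ as the exact exponent of the largest recoverable factor dimension.

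**Remark 2.3.** Suppose that the slab is Gaussian and $G^{1/4}\le s\le G^{1/3-\epsilon}$. For $K$ between $GsL^q$ and a constant multiple of $G^2/s^2$, the method of Abrahamsen and Rigollet (2018) recovers $B$ from $\Lambda$. The mode fails there for arbitrarily large $n$, so this failure is caused by the prior.

### 2.1 Conventions

The letter $c$ denotes constants that do not depend on $G$. The symbols $\lesssim$ and $\widetilde O$ hide factors $cL^{c'}$, where $c'$ is absolute and does not depend on $q$. We choose $q$ last, large enough to absorb these factors.

Let $M$ be a sufficiently large constant multiple of $L$. With probability tending to one, all $|\xi_{jk}|\le M$. We may therefore replace each $\xi_{jk}$ by $\xi_{jk}\mathbb I(|\xi_{jk}|\le M)$. These variables are symmetric, with variance in $[1-G^{-10},1]$.

For a fixed $a>0$, put $\psi_a(t)=\min(|t|,a)$ and $m_a=\mathsf E\psi_a(\xi)$.

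## 3 Rigidity of Sparse Orientations

Split the responses into two fixed halves, whose sizes differ by at most one, and write

$$B=\begin{pmatrix}X\\Z\end{pmatrix},\qquad C=\begin{pmatrix}P\\Q\end{pmatrix}.$$

The halves $X$ and $Z$ are independent, and the off-diagonal block $XZ'$ of $\Lambda$ does not involve $\Sigma_0$. Denote their columns by $x_k$ and $z_k$. We call a half, say $X$, *regular* if:

- (R1) $\|X\|^2\le2r$.
- (R2) $\big|\sum_jf(x_{jk})-\frac s2\mathsf Ef(\xi)\big|\le M^2L\sqrt s$ for every $k$ and for $f(t)=t^2,\ |t|,\ \psi_a(t),\ \mathbb I(t\ne0)$.
- (R3) The supports of any two distinct columns share at most $\nu=L^2+2sp$ rows.

For large $G$, the columns of a regular half have squared norm at most $s$ and at most $s$ nonzero entries. Distinct columns have inner product at most $\mu=M^2\nu$ in absolute value.

**Lemma 3.1.** *Under (2.2), with probability $1-O(G^{-3})$, both halves are regular and $\|BB'-rI\|\lesssim r/\sqrt d$. In particular, the eigenvalues of $BB'$ lie in $[r/2,2r]$.*

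Proof. Appendix (Section 6.1).

**Lemma 3.2.** *Let $X$ be regular, let $t>0$ and $t^2\ge4\mu\|v\|^2$, and put $T=\{k:|\langle x_k,v\rangle|>t\}$. Then*

$$\sum_{k\in T}\langle x_k,v\rangle^2\le2s\|v\|^2,\qquad\sum_{k\in T}|\langle x_k,v\rangle|\le2M\|v\|_1.$$

Proof. Appendix (Section 6.2).

For the rest of this section, assume the conditions of Theorem 2.1(a), and set

$$\eta=\sqrt{d/s}+d\sqrt p,\qquad\delta=\sqrt\eta,\qquad\tau=\delta s.$$

The two terms of $\eta$ correspond to the two branches of (1.2). Since $\eta\le2L^{-q/2}$, every quantity of size $\widetilde O(\eta^{1/6})$ tends to zero. The definitions and $d\ge1$ give

$$s^{-1/2}\le\eta,\qquad r\le\eta^2s^2,\qquad r\sqrt p\le\eta s,\qquad\mu\lesssim\eta^2s,\qquad\mu r\lesssim\eta^2s^2.\tag{3.1}$$

Hence Lemma 3.2 applies with $t=\tau$ whenever $\|v\|^2\le4r$.

Call a matrix $C$ with $G$ rows and any finite number of columns *admissible* if

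$$\|C\|^2\le4r,\qquad\|C\|_1\le LKs.$$

This class does not depend on $B$. Let $\chi$ clip each entry of its argument to $[-\tau,\tau]$, and define

$$U=\frac2s\big[X'P-\chi(X'P)\big],\qquad W=\frac2s\big[Z'Q-\chi(Z'Q)\big].\tag{3.2}$$

The soft-thresholded correlation $U_{kl}$ measures how much of the true factor $k$ is present in the fitted column $l$, as seen from the first half. The matrix $W$ does the same from the second half.

Let $T_l$ be the support of column $l$ of $U$. If $X$ is regular and $C$ is admissible, Lemma 3.2 and $\|C\|_F^2\le4Ks$ give

$$\|U\|_1\lesssim K,\qquad\|U\|_F^2\le32K,\qquad\mu|T_l|\le8s\mu r/\tau^2\lesssim\eta s.\tag{3.3}$$

The same bounds hold for $W$ when $Z$ is regular.

Thresholding discards a great many small correlations. The next theorem shows that their total effect is negligible along every matching of the factors, even when $C$ and the matching are chosen after seeing $B$.

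**Theorem 3.1.** *With probability tending to one, for all admissible $C$ and all $K\times K$ signed permutation matrices $\Pi$,*

$$\Big|\Big\langle\Pi,\ X'PQ'Z-\frac{s^2}4UW'\Big\rangle\Big|\lesssim\delta Ks^2.$$

Proof. Appendix (Section 6.3).

The identity matching will show that a competitor must contain almost every true factor, and the penalty will prevent it from splitting them. The penalty cannot prevent merging, because adding two columns never increases their total $\ell_1$ norm. The other matchings rule this out.

**Theorem 3.2.** *Fix $a>0$ and $0<\varepsilon<1$. With probability tending to one, every admissible $C$ with at least $K$ columns that satisfies*

$$\|PQ'-XZ'\|_F\le\delta s\sqrt G,\qquad\|C\|_F^2\le(1+\delta)Ks,\qquad\sum_{j,l}\psi_a(c_{jl})\le(1+\varepsilon)m_aKs\tag{3.4}$$

*has $\mathrm{err}(C)\le40\sqrt\varepsilon$.*

Proof. Appendix (Section 6.4).

**Remark 3.1.** Any $C$ with $CC'=BB'$ and $\|C\|_1\le\|B\|_1$ is admissible and satisfies (3.4) once $a$ is large enough. This has a consequence for orthogonal dictionary learning, where one observes the $G$ columns of $OB'$ for an unknown orthogonal $K\times K$ matrix $O$. Minimizing the $\ell_1$ norm over rotations recovers the codes $B$ with vanishing relative error from as few as $K^{3/4+o(1)}$ samples. Guarantees that also recover the dictionary (Spielman et al., 2012; Błasiok and Nelson, 2016) necessarily use at least $K$ samples.

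## 4 From Rotations to the Posterior Mode

When the likelihood dominates, penalized estimation reduces to a rotation problem (see Hirose and Yamamoto, 2015). We need a quantitative version of this principle.

Work on the event of Lemma 3.1. Conditionally on $B$, the Gaussian sample covariance satisfies $\|S-\Lambda\|\le c\|\Lambda\|\sqrt{G/n}$ with probability tending to one (Vershynin, 2018, Section 4.7). Thus $\|S-\Lambda\|\le cr/\sqrt G$ and $\|S-\Lambda\|_F\le cr$.

The roots $H=(BB')^{1/2}$ and $\widetilde H=(S-\Sigma_0)^{1/2}$ are then positive definite. The identity $\widetilde H(\widetilde H-H)+(\widetilde H-H)H=S-\Lambda$ yields

$$\|\widetilde H-H\|_F\le\|S-\Lambda\|_F/\lambda_{\min}(H)\le c\sqrt r.\tag{4.1}$$

Let $C_0$ have at most $K^\star$ columns and satisfy $C_0C_0'=S-\Sigma_0$. Pad it with zeros and compare the mode with $(C_0,\Sigma_0,0)$. The last sum in (2.1) is at least $-cG$, and it is at most $cG$ at $\Sigma_0$. Hence

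$$nD+\mathrm{pen}_{\widehat\theta}(\widehat B)\le\lambda_0\|C_0\|_1+cG.\tag{4.2}$$

Here $D=\frac12\sum_i(\zeta_i-1-\log\zeta_i)\ge0$, where the $\zeta_i$ are the eigenvalues of $S^{1/2}\widehat\Lambda^{-1}S^{1/2}$ and $\widehat\Lambda=\widehat B\widehat B'+\widehat\Sigma$. Also, for every $\theta$,

$$\mathrm{pen}_\theta(C)\ge\lambda_1\|C\|_1.\tag{4.3}$$

### 4.1 Recovery below the Threshold

Take $C_0=\widetilde HH^{-1}B$. The rows of $H^{-1}B$ are orthonormal, so (4.1) gives $\|C_0-B\|_1\le c\sqrt{GKr}=cK\sqrt s$. By (R2) and (4.2),

$$nD+\mathrm{pen}_{\widehat\theta}(\widehat B)\le\lambda_0\big(\mathsf E|\xi|+o(1)\big)Ks.\tag{4.4}$$

In particular, $D\le cKs/G^2=cdp=o(1)$. It follows that $\sum_i(\zeta_i^{-1}-1)^2=o(1)$ and $\|\widehat\Lambda-S\|_F=o(r)$. Therefore

$$\|\widehat B\|^2\le\|\widehat\Lambda\|\le4r,\qquad\|\widehat\Lambda-\Lambda\|_F\le cr\le c\eta s\sqrt G,$$

$$\|\widehat B\|_F^2\le\mathrm{tr}\,\widehat\Lambda\le\|B\|_F^2+cG+cr\sqrt G\le(1+\widetilde O(\eta))Ks.$$

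Together with (4.3) and (4.4), these bounds show that $\widehat B$ is admissible and satisfies the first two conditions of (3.4).

For the third condition, we claim that for fixed $a$, large $G$, all $\theta$ and all admissible $C$,

$$\mathrm{pen}_\theta(C)\ge\lambda_0\sum_{j,l}\psi_a(c_{jl}).\tag{4.5}$$

This follows from (4.3) if $\lambda_0=\lambda_1$. Otherwise, fix a column $l$ and put $t_j=\psi_a(c_{jl})$. The penalty increases in each $|c_{jl}|$, and $\log(1+x)\le x$. The column therefore contributes at least

$$\lambda_0\sum_jt_j-\theta_l\sum_j\Big(\frac{\lambda_1}{\lambda_0}e^{\lambda_0t_j}-1\Big).$$

The last sum is at most $-G(1-\lambda_1/\lambda_0)+\lambda_1e^{\lambda_0a}\sum_jt_j$. It is negative for large $G$, because $\sum_jt_j\le2\sqrt{Gr}\le2\eta G$. This proves (4.5).

Given $\varepsilon$, choose $a$ with $\mathsf E|\xi|\le(1+\varepsilon/2)m_a$. Then (4.4) and (4.5) give the third condition, and Theorem 3.2 gives $\mathrm{err}(\widehat B)\le40\sqrt\varepsilon$. Since $\varepsilon$ is arbitrary, the error is $o(1)$.

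Finally, $B\Pi$ has $K$ columns of norm $(1+o(1))\sqrt s$, and its other columns vanish. If corresponding columns of $\widehat B$ and $B\Pi$ have norms on opposite sides of $\sqrt s/2$, they contribute at least $s/5$ to the squared error. For the optimal $\Pi$ this happens $o(K)$ times. Part (a) follows. □

### 4.2 Failure above the Threshold

Now take $C_0=\widetilde H$, and write $E=BB'/r-I$. Since $|\sqrt{1+x}-1-x/2|\le x^2$ for $x\ge-1$, Lemma 3.1 gives

$$H=\sqrt r\,(I+E/2+F),\qquad\|F\|_1\le G^{3/2}\|E\|^2\lesssim G^{3/2}/d.$$

We have $\mathsf E|E_{jj}|\le2$. For $i\ne j$, the triangle inequality and the second moment give $\mathsf E|E_{ij}|\le\min\{p,K^{-1/2}\}$. By Markov's inequality, with probability at least $1-1/L$,

$$\|E\|_1\lesssim G\big(1+\min\{s,\sqrt{G/d}\}\big).$$

Also $\|\widetilde H-H\|_1\le cG\sqrt r$ by (4.1). Substituting into (4.2) and (4.3), and dividing by $Ks=Gr$, we obtain

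$$\frac{\|\widehat B\|_1}{Ks}\lesssim\frac{\lambda_0}{\lambda_1}\left[\frac1{\sqrt{ds}}+\min\Big\{\sqrt{\frac sd},\sqrt{\frac G{d^2s}}\Big\}+\sqrt{\frac G{d^3s}}\,\right].\tag{4.6}$$

The bracket is $O(L^{-q/2})$ in both cases of part (b). In the first case, $d\ge d_cL^q$ with $d_c=\min\{s,\sqrt{G/s}\}$, and $s\ge G^{1/4}$ implies $d_c^3s\ge G$. In the second case, $d^3\ge GL^{3q}$, and the minimum is at most the geometric mean $(G/d^3)^{1/4}$.

Thus $|\langle\widehat B,B\Pi\rangle|\le M\|\widehat B\|_1=o(Ks)$ for every $\Pi$. Since $\|B\|_F^2=(1+o(1))Ks$, part (b) follows. □

**Remark 4.1.** The proof of (4.6) allows $\kappa=\lambda_0/\lambda_1$ to grow with $G$ while $\lambda_1$ stays fixed. Within (2.2), it gives failure whenever $K\ge(\kappa G)^{4/3}L^q$. Improving the exponent $4/3$ therefore requires a spike penalty that grows polynomially in $G$.

## 5 Discussion

The unlimited supply of columns in the infinite factor model does more than spare us the choice of $K$. It lets the posterior mode recover polynomially more factors than responses, including in regimes where almost every pair of responses shares many factors. The same data are fitted exactly by the $G$ columns of $(BB')^{1/2}$. The factor count at the mode should therefore not be read as an estimate of rank.

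Our results have four limitations:

- The threshold is located up to powers of $\log G$.
- Recovery is in relative Frobenius norm, so a vanishing fraction of the factors may be missed and small extra columns may remain.
- For $s<G^{1/4}$ we prove recovery up to about $Gs$ factors, but no matching converse.
- The theorems concern the global mode. Whether the PXL-EM algorithm of Ročková and George (2016), or any polynomial-time method, recovers $B$ throughout the region of Theorem 2.1(a) is left open.

## 6 Appendix

### 6.1 Proof of Lemma 3.1

Proof. By Bernstein's inequality, (R2) and (R3) fail for a given column or pair with probability $O(G^{-20})$. For (R3), the overlap is binomial with mean at most $sp$. A union bound covers all columns and pairs. In particular, every column $b_k$ of $B$ then has $\|b_k\|^2\le2s$.

By symmetry, the independent matrices $b_kb_k'\,\mathbb I(\|b_k\|^2\le2s)$ have mean $p'I$, where $|p'/p-1|\le G^{-9}$. After centering, each has norm at most $2s$, and their total matrix variance is at most $2sr$. The matrix Bernstein inequality (Tropp, 2012) bounds the norm of their centered sum by $c(\sqrt{srL}+sL)$ with probability $1-O(G^{-3})$. This is $\widetilde O(r/\sqrt d)$, and (R1) follows. □

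### 6.2 Proof of Lemma 3.2

Proof. Denote the two sums by $F_2$ and $F_1$, so that $F_2\ge t^2|T|$ and $F_1\ge t|T|$. Gershgorin's theorem gives

$$F_2\le(s+\mu|T|)\|v\|^2\le s\|v\|^2+F_2/4.$$

Let $n_j$ count the $k\in T$ with $x_{jk}\ne0$. By (R3), $\sum_j(n_j-1)_+^2\le\nu|T|^2$. Hence

$$F_1\le M\sum_jn_j|v_j|\le M\|v\|_1+\sqrt\mu\,|T|\,\|v\|\le M\|v\|_1+F_1/2.\qquad\square$$

### 6.3 Proof of Theorem 3.1

We use two standard tools. Let $x_i$ be finitely many independent symmetric variables, bounded by $M$ and with variance at most $p$. Let $\mathcal A$ be a bounded set of coefficient vectors.

*Contraction* (Ledoux and Talagrand, 1991, proof of Theorem 4.12, applied conditionally on the $|x_i|$). If $g$ is 1-Lipschitz and $g(0)=0$, then

$$\mathsf E\sup_{A\in\mathcal A}\sum_ix_ig(A_i)\le\mathsf E\sup_{A\in\mathcal A}\sum_ix_iA_i.$$

*Talagrand's inequality* (Klein and Rio, 2005). Suppose that $|A_i|\le t$ and $p\|A\|^2\le\sigma^2$ throughout $\mathcal A$. Then $\Psi=\sup_{A\in\mathcal A}\sum_ix_iA_i$ satisfies, for $y>0$,

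$$\mathsf P\big(\Psi>2\mathsf E\Psi+c\sigma\sqrt y+cMty\big)\le e^{-y}.$$

Proof. **Step 1: sparse vectors.** We claim that, with probability $1-O(G^{-3})$,

$$|u'X\chi(Z'v)|\lesssim m\tau\|u\|_\infty\tag{6.1}$$

simultaneously for all $1\le m\le G$, all $u$ with at most $m$ nonzero entries, and all $v$ with at most $2m$ nonzero entries and $\|v\|^2\le4r$.

By scaling and convexity, it suffices to take $u$ with entries in $\{0,\pm1\}$. Round the entries of $v$ toward zero to multiples of $G^{-6}$. This changes the left side by at most $M^2mKG^{-5}$, which is negligible. There remain at most $G^{18m}$ pairs $(u,v)$.

Condition on a regular $Z$. For a fixed pair, $u'X\chi(Z'v)$ is a sum of independent centered terms bounded by $M\tau$. Its variance is at most $pm\|Z'v\|^2\le8pmr^2$. Bernstein's inequality bounds it by $\widetilde O(mr\sqrt p+m\tau)$ outside an event of probability $2G^{-30m}$. Since $r\sqrt p\le\tau$, a union bound proves (6.1). The same argument applies with $X$ and $Z$ exchanged.

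**Step 2: arbitrary vectors.** Define

$$R=\sup\frac{|u'X\chi(Z'v)|}{\|u\|_1+\|v\|_1},$$

where the supremum is over nonzero pairs with $\|u\|^2,\|v\|^2\le4r$. We show that $\mathsf ER\lesssim\tau$. Since $R\le KM\tau$ always, it suffices to prove $R\lesssim\tau$ when both halves are regular and both versions of (6.1) hold.

We use a dyadic decomposition in the spirit of Friedman et al. (1989). Rank the entries of $u$ by decreasing absolute value, and for $i\ge0$ let $u^i$ retain those of ranks $2^i,\dots,2^{i+1}-1$. Then $\|u^i\|_\infty\le2^{-i}\|u\|_1$. Put $u^{\le i}=u^0+\dots+u^i$, with $u^{\le-1}=0$, and treat $v$ in the same way. Write $N=\|u\|_1+\|v\|_1$ and

$$f_k=\sum_i\langle x_k,u^i\rangle\,\chi(\langle z_k,v^{\le i}\rangle)+\sum_i\langle z_k,v^i\rangle\,\chi(\langle x_k,u^{\le i-1}\rangle).$$

There are $O(L)$ values of $i$. Applying (6.1) with $m=2^i$ gives $|\sum_kf_k|\lesssim\tau N$.

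Let $\omega_k$ be the largest of the numbers $|\langle x_k,u^{\le i}\rangle|$ and $|\langle z_k,v^{\le i}\rangle|$. If $\omega_k\le\tau$, nothing is clipped, and $f_k=\langle x_k,u\rangle\chi(\langle z_k,v\rangle)$. If $\omega_k>\tau$, both of these quantities are $\widetilde O(\tau\omega_k)$. Lemma 3.2, applied to each partial sum $u^{\le i}$ and $v^{\le i}$, gives

$$\sum_k\omega_k\,\mathbb I(\omega_k>\tau)\lesssim N.$$

Hence $R\lesssim\tau$, as required.

**Step 3: bounded coefficients.** Fix a regular $Z$ with $\mathsf E[R\mid Z]\le L\,\mathsf ER$. By Markov's inequality, such $Z$ have probability tending to one. Let $\mathcal A$ consist of the matrices

$$A=P\chi(Q'Z)=PQ'Z-\frac s2PW'$$

as $C$ ranges over the admissible class. This set does not depend on $X$. Expanding over the columns of $C$ gives $|\langle X,A\rangle|\le R\|C\|_1$, so

$$\mathsf E\Big[\sup_{A\in\mathcal A}\langle X,A\rangle\,\Big|\,Z\Big]\lesssim\delta Ks^2.\tag{6.2}$$

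Put $t=\eta s^2$, and let $A^\circ$ be $A$ with its entries clipped to $[-t,t]$. To bound the change, we use

$$(|x+x'|-t)_+\le\frac2t\Big[x^2\,\mathbb I(|x|>t/2)+x'^2\Big].$$

Each row of $PQ'$ has norm at most $4r$, and $\mu r^2\lesssim\eta^2t^2$ by (3.1). So Lemma 3.2 applies to $Z$ and each such row, with threshold $t/2$. Together with (3.3), this gives

$$\|A-A^\circ\|_1\le\frac2t\Big[32Gsr^2+\frac{s^2}4\cdot4r\cdot32K\Big]=\frac{128Ks^2r}t\le128\eta Ks^2.\tag{6.3}$$

**Step 4: all matchings.** Let $\Psi(X)=\sup_{A\in\mathcal A}\langle X,A^\circ\rangle$. Contraction and (6.2) give $\mathsf E[\Psi\mid Z]\lesssim\delta Ks^2$. Moreover,

$$\sqrt p\,\|A^\circ\|_F\le4r\sqrt p\,\|Z\|_F\le4\eta s\sqrt{Ks}.$$

Talagrand's inequality with $y=3K\log K$ now gives $\Psi(X)\lesssim\delta Ks^2$, outside an event of conditional probability $K^{-3K}$.

Each $X\Pi$ has the same conditional law as $X$, and there are at most $K^{2K}$ signed permutations. The bound therefore holds for all $\Psi(X\Pi)$ at once. By (6.3) and the symmetry $\mathcal A=-\mathcal A$, we obtain $|\langle X\Pi,A\rangle|\lesssim\delta Ks^2$ for all $\Pi$ and $A$.

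Finally, (3.2) gives

$$X'PQ'Z-\frac{s^2}4UW'=X'A+\frac s2\chi(X'P)W'.$$

The inner product of $\Pi$ with the first term on the right is $\langle X\Pi,A\rangle$. Its inner product with the second is at most $\frac s2\tau\|W\|_1\lesssim\delta Ks^2$ in absolute value. □

### 6.4 Proof of Theorem 3.2

Proof. Work on the events of Lemma 3.1 and Theorem 3.1. All error terms below are uniform in $C$. Write $U_k$ and $W_k$ for the rows of $U$ and $W$.

**Step 1: almost every factor is present.** The matrix $B$ is itself admissible. Since $\mu\le\tau$, its matrices (3.2) are diagonal, with entries $1+\widetilde O(\delta)$. For every signed permutation $\Pi$, the first condition of (3.4) gives

$$|\langle\Pi,X'(PQ'-XZ')Z\rangle|\le\|X\Pi Z'\|_F\,\delta s\sqrt G\le2\delta Ks^2.$$

Apply Theorem 3.1 to $C$ and to $B$, subtract, and choose the signs in $\Pi$ to match the signs of the entries. For every permutation $\pi$, we obtain

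$$\sum_k\big|\langle U_k,W_{\pi(k)}\rangle-\mathbb I(\pi(k)=k)\big|\lesssim\delta K.\tag{6.4}$$

Let $v$ be a column of $P$ and $u$ the corresponding column of $U$. Soft-thresholding gives $\langle X'v,u\rangle\ge\frac s2\|u\|^2$. By (3.3) and Gershgorin's theorem, $\|Xu\|^2\le\frac s2(1+\widetilde O(\eta))\|u\|^2$. Summing over columns,

$$\|P-XU\|_F^2+\frac s2\|U\|_F^2\le\|P\|_F^2+\widetilde O(\eta Ks).$$

Add the corresponding inequality for $Q$. We have $\|C\|_F^2\le(1+\delta)Ks$, and (6.4) with the identity permutation gives $\langle U,W\rangle\ge K-\widetilde O(\delta K)$. Therefore

$$\|P-XU\|_F^2+\|Q-ZW\|_F^2+\frac s2\|U-W\|_F^2\lesssim\delta Ks.\tag{6.5}$$

By the Cauchy–Schwarz inequality we may now replace $W$ by $U$ in (6.4). Uniformly in $\pi$,

$$\sum_k\big|\langle U_k,U_{\pi(k)}\rangle-\mathbb I(\pi(k)=k)\big|=o(K).\tag{6.6}$$

The same holds for $W$. In particular, $\|U\|_F^2$ and $\|W\|_F^2$ both equal $K+o(K)$.

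**Step 2: few factors are split.** Put $h=\delta^{1/3}$ and

$$\bar U_{kl}=\min(|U_{kl}|,1)\,\mathbb I(|U_{kl}|\ge h),$$

and define $\bar W$ in the same way.

As in the unique-neighbor arguments of Berinde et al. (2008), we count the penalty only on rows where a single factor is present. For $k\in T_l$, let $J_{kl}$ be the part of the support of $x_k$ that meets the support of no other $x_{k'}$ with $k'\in T_l$. For fixed $l$ these sets are disjoint. Each omits at most $\nu|T_l|\lesssim\eta s$ rows of the support of $x_k$.

For $j\in J_{kl}$ we have $(XU)_{jl}=x_{jk}U_{kl}$, and hence

$$\psi_a(P_{jl})\ge\bar U_{kl}\,\psi_a(x_{jk})-|(P-XU)_{jl}|.$$

Sum over $j\in J_{kl}$ and over all $(k,l)$ with $\bar U_{kl}\ne0$. There are at most $s\|U\|_1/h\lesssim Ks/h$ terms. By (R2), (3.3), (6.5) and Cauchy–Schwarz,

$$\sum_{j,l}\psi_a(P_{jl})\ge\frac s2m_a\|\bar U\|_1-\widetilde O\big(Ks\sqrt{\delta/h}\big).$$

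Add the corresponding inequality for $Q$. The third condition of (3.4) gives

$$\|\bar U\|_1+\|\bar W\|_1\le2(1+\varepsilon)K+o(K).\tag{6.7}$$

On the other hand,

$$\|\bar U_k\|\ge1-\big|\|U_k\|^2-1\big|-h\|U_k\|_1.$$

This is immediate if $\|\bar U_k\|\ge1$. Otherwise no entry was capped at one, and $\|\bar U_k\|\ge\|\bar U_k\|^2\ge\|U_k\|^2-h\|U_k\|_1$. By (3.3) and (6.6), $\sum_k\|\bar U_k\|\ge K-o(K)$, and likewise for $\bar W$.

Every vector satisfies $2\|w\|\le\|w\|_1+\|w\|_\infty$. Combining this with (6.7) gives

$$\sum_k(1-\|\bar U_k\|_\infty)+\sum_k(1-\|\bar W_k\|_\infty)\le(2\varepsilon+o(1))K,$$

where every summand is nonnegative.

Let $l(k)$ locate an entry of $U_k$ of largest absolute value. Let row $k$ of a matrix $V$ have a single nonzero entry $\pm1$, at position $l(k)$ and with the sign of that entry. Either sign may be used if $U_k=0$. For large $G$,

$$\|U-V\|_F^2=\sum_k\big(\|U_k\|^2+1-2\|U_k\|_\infty\big)\le5\varepsilon K.\tag{6.8}$$

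**Step 3: few factors are merged.** Choose $\pi$ to permute each set $\{k:l(k)=l\}$ cyclically. If $k$ shares its column with another factor, then $\pi(k)\ne k$ and $|\langle V_k,V_{\pi(k)}\rangle|=1$. By (6.6) and (6.8), the number of such $k$ is at most

$$o(K)+(\|U\|_F+\|V\|_F)\|U-V\|_F\le5\sqrt\varepsilon K.$$

Keep one entry in each occupied column of $V$, and move the others, within their rows, to distinct unoccupied columns. This is possible because there are at least $K$ columns. The resulting matrix $\Pi$ satisfies $\Pi\Pi'=I_K$ and $\|V-\Pi\|_F^2\le10\sqrt\varepsilon K$.

By (6.5) and (6.8), both $\|U-\Pi\|_F^2$ and $\|W-\Pi\|_F^2$ are at most $36\sqrt\varepsilon K$. Since $\|U\|_F^2$, $\|W\|_F^2$ and $\|\Pi\|_F^2$ are all $K+o(K)$, (3.2) gives

$$\langle C,B\Pi\rangle=\langle X'P+Z'Q,\Pi\rangle\ge\frac s2\langle U+W,\Pi\rangle-2\tau K\ge\big(1-18\sqrt\varepsilon-o(1)\big)Ks.$$

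Therefore $\|C-B\Pi\|_F^2\le(36\sqrt\varepsilon+o(1))Ks$, and $\mathrm{err}(C)\le40\sqrt\varepsilon$ for large $G$. □

## References

Abrahamsen, N. and Rigollet, P. (2018), "Sparse Gaussian ICA," arXiv:1804.00408.

Anderson, T. W. and Rubin, H. (1956), "Statistical inference in factor analysis," in *Proceedings of the Third Berkeley Symposium*, 5, 111–150.

Bekker, P. and ten Berge, J. (1997), "Generic global identification in factor analysis," *Linear Algebra and its Applications*, 264, 255–263.

Berinde, R., Gilbert, A., Indyk, P., Karloff, H., and Strauss, M. (2008), "Combining geometry and combinatorics: A unified approach to sparse signal recovery," in *46th Allerton Conference*.

Błasiok, J. and Nelson, J. (2016), "An improved analysis of the ER-SpUD dictionary learning algorithm," in *43rd International Colloquium on Automata, Languages, and Programming*.

Cui, C., Chen, Y., Ouyang, J., and Xu, G. (2026), "Beyond vintage rotation: Bias-free sparse representation learning with oracle inference," arXiv:2602.22590.

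Friedman, J., Kahn, J., and Szemerédi, E. (1989), "On the second eigenvalue of random regular graphs," in *21st ACM Symposium on Theory of Computing*.

Frühwirth-Schnatter, S., Hosszejni, D., and Lopes, H. (2025), "Sparse Bayesian factor analysis when the number of factors is unknown," *Bayesian Analysis*, 20, 213–344.

Göbel, A., Ruff, J., and Schiller, L. (2026), "Robust algorithms for finding cliques in random intersection graphs via sum-of-squares," in *39th Conference on Learning Theory*, 2720–2802.

Hirose, K. and Yamamoto, M. (2015), "Sparse estimation via nonconcave penalized likelihood in factor analysis model," *Statistics and Computing*, 25, 863–875.

Jennrich, R. (2004), "Rotation to simple loadings using component loss functions: The orthogonal case," *Psychometrika*, 69, 257–273.

Klein, T. and Rio, E. (2005), "Concentration around the mean for maxima of empirical processes," *The Annals of Probability*, 33, 1060–1077.

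Ledoux, M. and Talagrand, M. (1991), *Probability in Banach Spaces*, Berlin: Springer.

Ohn, I. and Kim, Y. (2022), "Posterior consistency of factor dimensionality in high-dimensional sparse factor models," *Bayesian Analysis*, 17, 491–514.

Pati, D., Bhattacharya, A., Pillai, N., and Dunson, D. (2014), "Posterior contraction in sparse Bayesian factor models for massive covariance matrices," *The Annals of Statistics*, 42, 1102–1130.

Ročková, V. and George, E. (2016), "Fast Bayesian factor analysis via automatic rotations to sparsity," *Journal of the American Statistical Association*, 111, 1608–1622. We follow the manuscript of August 2014.

Rohe, K. and Zeng, M. (2023), "Vintage factor analysis with Varimax performs statistical inference," *Journal of the Royal Statistical Society, Series B*, 85, 1037–1060.

Spielman, D., Wang, H., and Wright, J. (2012), "Exact recovery of sparsely-used dictionaries," in *25th Conference on Learning Theory*.

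Sturma, N., Kranzlmüller, M., Portakal, I., and Drton, M. (2025), "Matching criterion for identifiability in sparse factor analysis," arXiv:2502.02986.

Tropp, J. (2012), "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, 12, 389–434.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge: Cambridge University Press.
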